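# Laplacian Controllability of Graphs with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many controllers a connected graph with Laplacian dynamics can need when only its degrees are known. A controller may be connected to any number of vertices. For graphs on $k$ vertices in which no degree occurs more than $r\ge 2$ times, the worst case is shown to be $(\frac12+o(1))\,r^2\ln^2(k/r^2)$ as $k/r^2\to\infty$, for both general and binary control matrices. In particular, such a restriction guarantees that $o(k)$ controllers suffice if and only if $r=o(\sqrt k)$. The second result is an explicit function of the degree sequence that bounds the number of general controllers for every realization. Some connected realization attains this bound up to a constant factor whenever the degrees are large and the sequence is interior, that is, its entries are comparable and it stays away from the threshold sequences. Both dense and sparse graphs are covered. The lower bounds rest on a method for planting a large eigenspace in a graph whose degrees are all fixed in advance.

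## I. Introduction

A network of agents running a consensus protocol is a linear system whose state matrix is the negative Laplacian of a graph. The least number of independent inputs that makes it controllable is the largest multiplicity of a Laplacian eigenvalue [1]. Exact multiplicities are difficult to read from a large network, so much work has sought combinatorial substitutes. Equitable partitions certify uncontrollability [2], and distance partitions bound the controllable subspace [3]. The vertex degrees are the simplest data of all. For directed networks with generic weights, Liu, Slotine and Barabási found that the degree distribution largely predicts the number of inputs [4]. Their analysis does not apply to the unweighted Laplacian, whose entries are not generic.

Threshold graphs are a family for which the degrees decide the matter completely. Merris showed that their Laplacian spectrum is the conjugate of the degree sequence [5], and Aguilar and Gharesifard identified the single-input controllable members [6]. Hsu [7] determined the minimum number of general or binary controllers for every connected threshold graph. It equals $r$ or $r-1$, where $r$ is the largest number of vertices sharing a degree. Hsu observed that equal degrees, rather than the size of the graph, are the source of the difficulty. Later work treats cographs [8] and interconnections of antiregular graphs [9], again through the special form of their eigenvectors.

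We ask how much of Hsu's observation survives for arbitrary graphs. The general estimates known to us do not answer this. The inequalities between the $i$th eigenvalue and the $i$th degree [10], [11] leave a gap of order $k$ in the middle of the spectrum of a $k$-vertex graph. Multiplicity bounds from Geršgorin discs [12] or induced forests [13] are typically of order $k$ for dense graphs. The Hoffman–Wielandt inequality gives $O((rk)^{2/3})$, which is still a power of $k$ when $r=2$.

The paper has two main results. The first, Theorem III.7, shows that the largest number of controllers needed by a connected graph with at most $r\ge2$ vertices of each degree is
$$\left(\tfrac12+o(1)\right)r^2\ln^2(k/r^2)\qquad\text{as } k/r^2\to\infty .$$
Thus equal degrees govern the worst case over all graphs. Compared with threshold graphs, the dependence on $r$ becomes quadratic, and the size enters through an unavoidable squared logarithm. The second, Theorem III.9, determines the worst case for an individual degree sequence up to a constant factor. Its upper bound holds for every sequence. Its lower bound holds for the interior sequences defined in Section II, once the maximum degree exceeds a constant.

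The upper bounds are short and use the Birman–Schwinger counting argument [14]. Most of the work lies in the lower bounds, where an exact multiplicity and exact degrees must be achieved together. The closest result we know is Nikiforov's asymptotically sharp bound on the $m$th adjacency eigenvalue [15], which corresponds to replacing the degree matrix by a scalar matrix. Our construction uses the incidence pattern of Steiner equiangular tight frames [16], which goes back to Goethals and Seidel. It also uses two-fold lifts of signed graphs [17], and Merris's principle that an edge between equal entries of an eigenvector can be added freely [18].

## II. Preliminaries

Graphs are simple, undirected and unweighted. A graph $G$ on $V=\{1,\dots,k\}$ has adjacency matrix $\mathcal A$, degree sequence $\mathbf d=(d_1,\dots,d_k)$, maximum degree $\Delta$ and Laplacian matrix $\mathcal L=\operatorname{diag}(\mathbf d)-\mathcal A$. We call $G$ a *realization* of $\mathbf d$, and a sequence with a realization is *graphical*. The *repetition number* [19] is the largest number of equal entries of $\mathbf d$. The controlled system is
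$$\dot x=-\mathcal Lx+Bu(t),\qquad B\in\mathbb R^{k\times p},$$
and each column of $B$ is a *controller*. Let $\mu(G)$ be the least $p$ for which some $B$ makes $(\mathcal L,B)$ controllable. Let $\mu_b(G)$ be the same minimum over *binary* matrices, whose entries are $0$ or $1$. The Popov–Belevitch–Hautus test gives the following.

**Theorem II.1** (cf. [1]). *The pair $(\mathcal L,B)$ is controllable if and only if no eigenvector of $\mathcal L$ is orthogonal to all columns of $B$. Hence $\mu(G)$ is the largest multiplicity of an eigenvalue of $\mathcal L$.*

Write $M(\mathbf d)$ for the maximum of $\mu(G)$ over the connected realizations of $\mathbf d$. Write $M(k,r)$ for its maximum over connected $k$-vertex graphs with repetition number at most $r$. Define $M_b(\mathbf d)$ and $M_b(k,r)$ in the same way from $\mu_b$.

We now define the function of $\mathbf d$ that will describe $M(\mathbf d)$. For a list $0\le t_1\le\dots\le t_n$ put
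$$\phi(t_1,\dots,t_n):=\min_s\Bigg\{s+2\sum_{\substack{s<u<v\le n\\ v-u\le\Delta}}\frac1{t_ut_v}\Bigg\},\tag{1}$$
where $s\in\{0,\dots,n\}$ is such that $t_u>0$ for all $u>s$. For an integer $j$ and a sign $\varepsilon=\pm1$, let $\phi_\varepsilon(j)$ be the value of (1) on the sorted list of those numbers $\varepsilon(d_i-j)$ that are nonnegative. Set
$$\Phi(\mathbf d):=\max_{0\le j\le k}\big(\phi_-(j)+\phi_+(j+1)\big).$$
This number is computable from $\mathbf d$ in polynomial time, and it is at least the repetition number.

Let $0<\delta\le\frac12$. A graphical sequence is *$\delta$-interior* if there are $\rho\in(0,1]$ and real weights $\pi_{ij}=\pi_{ji}$, for $i\ne j$, such that
$$\delta\rho\le\pi_{ij}\le(1-\delta)\rho,\qquad d_i=\sum_{j\ne i}\pi_{ij}.\tag{2}$$
In that case $\delta\Delta\le\delta\rho(k-1)\le d_i\le(1-\delta)\rho k$ for all $i$. For $\rho=1$ this is a variant of the tameness condition of Barvinok and Hartigan [20]. It keeps $\mathbf d$ away from the boundary of the polytope of degree sequences, whose extreme points are the threshold sequences [21].

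To verify (2) it is enough to find weights with approximately correct row sums. Indeed, adding
$$\frac{e_i+e_j}{k-2}-\frac{e_1+\dots+e_k}{(k-1)(k-2)}\tag{3}$$
to each $\pi_{ij}$ changes the $i$th row sum by exactly $e_i$. For example, fix $\beta\in(0,1]$ and start from the weights $d_id_j/\sum_ld_l$ with $\rho=2\Delta/(\beta k)$. It follows that, for large $k$, every graphical sequence with $\beta\Delta\le d_i\le\beta k/2$ and $\Delta\ge1$ is $(\beta^3/3)$-interior.

We use the Erdős–Gallai criterion in the following form.

**Theorem II.2** [21]. *Integers $f_1,\dots,f_n$ with even sum form a graphical sequence if and only if*
$$\sum_{i\in X}f_i-\sum_{i\in Y}f_i\le|X|\,(n-1-|Y|)$$
*for all disjoint $X,Y\subseteq\{1,\dots,n\}$.*

## III. Main Results

### A. Upper Bounds from the Degrees

**Lemma III.1.** *Let $T$ be real diagonal and $N$ real symmetric. Split the indices into a set $I_+$ on which $T_{uu}\ge0$ and a set $I_-$ on which $T_{uu}\le0$. Let $K_\pm\subseteq I_\pm$, and suppose $|T_{uu}|\ge t_u>0$ on $K_+\cup K_-$. Then*
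$$\dim\ker(T+N)\le\sum_{\varepsilon=\pm}\Bigg(|I_\varepsilon\setminus K_\varepsilon|+\sum_{u,v\in K_\varepsilon}\frac{N_{uv}^2}{t_ut_v}\Bigg).$$

*Proof:* Negate the rows of $T+N$ indexed by $I_-$ and take the symmetric part. The off-diagonal blocks cancel. The result is $Q=Q_+\oplus Q_-$, where $Q_\varepsilon$ is $\varepsilon$ times the principal submatrix of $T+N$ on $I_\varepsilon$. The form $x^TQx$ vanishes on $\ker(T+N)$, so the dimension of this kernel is at most the number of nonpositive eigenvalues of $Q$.

By interlacing, restricting $Q_\varepsilon$ to $K_\varepsilon$ lowers its number of nonpositive eigenvalues by at most $|I_\varepsilon\setminus K_\varepsilon|$. The restriction is congruent to $I+\varepsilon N'$, where $N'_{uv}=N_{uv}/\sqrt{|T_{uu}T_{vv}|}$. Each nonpositive eigenvalue of this matrix comes from an eigenvalue of $N'$ of modulus at least one. There are at most $\sum_{u,v}(N'_{uv})^2$ of these. ∎

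**Theorem III.2.** *Let $G$ be a connected $k$-vertex graph with degree sequence $\mathbf d$ and repetition number at most $r$. Then*

1. $\mu(G)\le\Phi(\mathbf d)$;
2. $\mu(G)\le 2r(r+1)+\frac12r^2\ln^2(1+k/r^2)$.

*Proof:* Let $\lambda\in[0,k]$ be an eigenvalue of $\mathcal L$. For item 1, put $j=\lfloor\lambda\rfloor$ and apply Lemma III.1 with $T=\operatorname{diag}(d_u-\lambda)$ and $N=-\mathcal A$. Take $t_u=j-d_u$ on $I_-=\{u:d_u\le j\}$, and $t_u=d_u-j-1$ on its complement $I_+$. Sort each side by increasing $t_u$, and let $K_\varepsilon$ omit the first $s$ vertices, with $s$ attaining the minimum in (1). A vertex has at most $\Delta$ neighbors later in the order. Their contribution is largest when they are the next $\Delta$ vertices. Hence the multiplicity of $\lambda$ is at most $\phi_-(j)+\phi_+(j+1)$.

For item 2 we may assume $\lambda\ne0$, since $0$ is simple. The eigenvectors are then annihilated by the all-ones matrix $J$. They therefore lie in the kernel of $\mathcal L-\lambda I+\frac12J=T+N$, where
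$$T=\operatorname{diag}\big(d_u+\tfrac12-\lambda\big),\qquad N=\tfrac12(J-I)-\mathcal A .$$
All entries of $N$ have modulus at most $\frac12$. On either side, the $u$th smallest modulus of a diagonal entry of $T$ is at least $u/r-1$. Omit the first $r(r+1)$ indices, or all of them if there are fewer. The reciprocals of the remaining moduli sum to at most
$$\sum_{l=1}^k\frac1{r+l/r}\le r\ln(1+k/r^2).$$
Each side thus contributes at most $r(r+1)+\frac14r^2\ln^2(1+k/r^2)$ in Lemma III.1. ∎

A standard random choice transfers these bounds to binary control matrices.

**Lemma III.3.** *If $B$ is uniformly distributed on $\{0,1\}^{k\times p}$, then $(\mathcal L,B)$ is uncontrollable with probability less than $k2^{\mu(G)-p}$. Consequently $\mu(G)\le\mu_b(G)\le\mu(G)+\lceil\log_2k\rceil$.*

*Proof:* Fix an eigenspace, and let $c_l$ be the dimension of its subspace orthogonal to the first $l$ columns of $B$. A subspace of $\mathbb R^k$ of codimension $c$ contains at most $2^{k-c}$ binary vectors, because its elements are determined by $k-c$ coordinates (cf. [22]). Given $c_l=c\ge1$, we therefore have $c_{l+1}=c$ with probability at most $2^{-c}$, and $c_{l+1}=c-1$ otherwise. So the expectation of $2^{c_l}-1$ is at least halved at each step, and $\Pr(c_p>0)<2^{\mu(G)-p}$. Sum over the at most $k$ eigenspaces and apply Theorem II.1. ∎

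**Example III.1.** Any connected graph with $10^6$ vertices and no three equal degrees is controllable with $320$ general or $340$ binary controllers. A random binary matrix with $360$ columns, drawn without knowledge of the edges, fails with probability below $10^{-6}$.

### B. Planting an Eigenspace with Prescribed Degrees

To match the upper bounds, we construct eigenvectors on a small set of vertices and then use the other vertices to complete the degrees. The following lemma serves in both steps.

**Lemma III.4.** *Let $\pi_{ij}=\pi_{ji}\in[\beta,1-\beta]$ be weights on $n\ge2$ indices, with row sums $g_i=\sum_{j\ne i}\pi_{ij}$. Integers $f_i$ with even sum and $|f_i-g_i|\le\beta(n/2-1)$ form a graphical sequence. In particular, any $n$ integers in $[n/4,\,3n/4-1]$ with even sum do so.*

*Proof:* Let $X,Y$ be disjoint and put $m=|X|+|Y|$. The weights between $X$ and $Y$ cancel in the difference below, so
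$$\begin{aligned}\sum_Xg_i-\sum_Yg_i&\le(1-\beta)|X|(n-1-|Y|)-\beta|Y|(n-1-|X|)\\&\le|X|(n-1-|Y|)-\beta m(n/2-1).\end{aligned}$$
The second step uses $2|X||Y|\le mn/2$. Now apply Theorem II.2. The last assertion is the case $\pi_{ij}=\beta=\frac12$. ∎

Fix $\mathbf d$ and an integer $\lambda$. A *$\lambda$-core of dimension $m$* consists of a set $U\subseteq V$ divided into pairs, a graph $F$ on $U$, and an $m$-dimensional space of vectors $x\in\mathbb R^U$, such that:

1. every such $x$ has opposite values at the two vertices of each pair;
2. every such $x$ satisfies $\sum_{v:\,uv\in E(F)}x_v=(d_u-\lambda)x_u$ for all $u\in U$;
3. $d_u-\deg_F(u)$ is the same at the two vertices of each pair.

A union of vertex-disjoint $\lambda$-cores is a $\lambda$-core, and the dimensions add.

**Lemma III.5.** *Let $\mathbf d$ be $\delta$-interior, with $\Delta$ sufficiently large in terms of $\delta$. Suppose there is a $\lambda$-core of dimension $m$ with $|U|\le\delta k/4$, in which $F$ has maximum degree at most $\delta\Delta/2$. Then $M(\mathbf d)\ge m$.*

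*Proof:* Put $W=V\setminus U$. The missing degrees $e_u=d_u-\deg_F(u)$ satisfy $1\le e_u\le(1-\delta)\rho k\le\rho|W|$. Order $W$ cyclically. Take the pairs in turn, and join both vertices of each pair to the next $e_u$ vertices of $W$. Every vertex of $U$ now has its prescribed degree, and each $w\in W$ has received at most $\rho|U|+2$ edges.

Let $f_w$ be the degree still missing at $w$. Since $0\le\sum_{u\in U}\pi_{wu}\le\rho|U|$, we have
$$\Big|f_w-\sum_{j\in W\setminus\{w\}}\pi_{wj}\Big|\le\frac{\delta\rho k}4+2\le\delta\rho\Big(\frac{|W|}2-1\Big).$$
The last inequality holds because $|W|\ge7k/8$ and $\rho k\ge\Delta$ is large. The sum of the $f_w$ is even, as it equals $\sum_id_i$ minus twice the number of edges already placed. Lemma III.4 with $\beta=\delta\rho$ gives a graph on $W$ with degrees $f_w$.

Moreover $f_w\ge\delta\rho(k-1)-\delta\rho k/4-2\ge2$, so every component of this graph contains a cycle. Switching a cycle edge with an edge of another component merges the two components and preserves degrees. We may therefore take the graph on $W$ connected, which gives a connected realization of $\mathbf d$.

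Extend each vector $x$ of the core by zero on $W$. Then $\mathcal Lx=\lambda x$ holds on $U$ by condition 2 and on $W$ by condition 1. ∎

Given $\lambda$ and a sign $\varepsilon$, call $t_v=\varepsilon(d_v-\lambda)$ the *offset* of the vertex $v$. The *mass* of a set of vertices with positive offsets is $\sum_v1/t_v$. In the proof of Theorem III.2, item 2, a set of mass $H$ on one side of $\lambda$ was charged about $H^2/4$ dimensions. The next theorem shows that this amount can be attained, with no arithmetic assumption on the offsets.

**Theorem III.6.** *For every $\gamma\in(0,1)$ there is $C=C(\gamma)\ge1$ with the following property. Let $\lambda$ be an integer and $\varepsilon=\pm1$. Let $Y\subseteq V$ have all offsets in $[a,a']$ and mass at least $H$, where $H\ge C$. Suppose that, for $\iota=1$ or for $\iota=2$,*
$$a\ge CH^\iota\quad\text{and}\quad\ln(a'/a)\le H^\iota/C.\tag{4}$$
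*Then $Y$ contains a $\lambda$-core of dimension at least $(1-\gamma)H^2/4$.*

*Proof:* The construction is given in the Appendix. ∎

### C. Graphs with Few Equal Degrees

**Theorem III.7.** *As $k/r^2\to\infty$, uniformly over integers $r\ge2$, both $M(k,r)$ and $M_b(k,r)$ equal*
$$\left(\tfrac12+o(1)\right)r^2\ln^2(k/r^2).$$

*Proof:* Put $\Lambda=\ln(k/r^2)$. Since $\ln k=\Lambda+2\ln r=o(r^2\Lambda^2)$, the upper bounds follow from Theorem III.2 and Lemma III.3. It remains to bound $M(k,r)$ from below. Fix $\gamma\in(0,1)$, let $C=C(\gamma)$, and let $\Lambda$ be large in terms of $\gamma$. Define
$$d_i=\Big\lfloor\frac k2+\frac{i-k/2}{r}\Big\rfloor,\qquad i=1,\dots,k,$$
and increase $d_k$ by one if the sum is odd. No value occurs more than $r$ times. The weights
$$\pi_{ij}=\frac12+\frac{\operatorname{sgn}(i+j-k-1)}{2r}\in\Big[\frac14,\frac34\Big]$$
have row sums $d_i+O(1)$. The correction (3) makes these sums exact and changes each weight by $O(1/k)$. Hence $\mathbf d$ is graphical by Lemma III.4, and it is $\frac15$-interior with $\rho=1$.

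Let $\lambda=\lfloor k/2\rfloor$ and $H=(1-\gamma)r\Lambda$. Take $\iota=1$ if $(1-\gamma)r\ge C$, and $\iota=2$ otherwise. In the latter case $r$ is bounded in terms of $\gamma$. Put $a=CH^\iota$ and $a'=k/(80r)$. In both cases
$$\Lambda-O_\gamma(\ln\Lambda)\le\ln(a'/a)\le\Lambda\le H^\iota/C,$$
so (4) holds.

Every integer within distance $a'$ of $\lambda$ occurs exactly $r$ times in $\mathbf d$. For each sign $\varepsilon$, the vertices with offsets in $[a,a']$ therefore have mass $r(\ln(a'/a)+O(1))\ge H$. Theorem III.6 gives two disjoint $\lambda$-cores, one for each sign. Their union has at most $2ra'=k/40$ vertices, and $\Delta\ge k/4$, so Lemma III.5 applies. It yields
$$M(k,r)\ge2(1-\gamma)\frac{H^2}4=\tfrac12(1-\gamma)^3r^2\Lambda^2.$$
Since $\gamma$ was arbitrary, the theorem follows. ∎

**Corollary III.8.** *Let $r=r(k)\ge2$. Then $M(k,r)=o(k)$ if and only if $r=o(\sqrt k)$. The same holds for $M_b(k,r)$.*

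*Proof:* If $r=o(\sqrt k)$, then $r^2\ln^2(k/r^2)=o(k)$. Otherwise $r\ge c\sqrt k$ for infinitely many $k$, where the constant $c>0$ may be taken as small as we wish. For such $k$, Theorem III.7 gives $M_b(k,r)\ge M(k,r)\ge M(k,\lfloor c\sqrt k\rfloor)=\Omega(k)$. ∎

**Remark III.1.** It is essential that a controller may reach many vertices. A connected threshold graph in which every degree occurs exactly twice needs $k/2$ controllers if each is attached to a single vertex [7].

### D. The Worst Case for a Given Degree Sequence

**Theorem III.9.** *For every $\delta\in(0,\frac12]$ there are $c_\delta>0$ and $\Delta_0$ such that every $\delta$-interior sequence $\mathbf d$ with $\Delta\ge\Delta_0$ satisfies*
$$c_\delta\,\Phi(\mathbf d)\le M(\mathbf d)\le\Phi(\mathbf d)\qquad\text{and}\qquad M(\mathbf d)\ge\tfrac1{32}\ln^2\Delta .$$
*For these sequences $M_b(\mathbf d)$ is also of order $\Phi(\mathbf d)$, with constants depending only on $\delta$.*

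*Proof:* The upper bound is Theorem III.2. For the lower bounds put
$$C=C(\tfrac12),\qquad n_0=\lfloor\delta\Delta/20\rfloor,\qquad c_1=\min\{\delta/200,\,1/C\}.$$
Lemma III.5 applies to any union of disjoint $\lambda$-cores having at most $n_0$ vertices each and at most $\delta k/4$ in total.

*Step 1: the logarithmic bound.* Number the vertices so that $d_1\le\dots\le d_k$. There is an $i\le k-n_0$ with $d_{i+l}-d_i\le l$ for all $1\le l\le n_0$. Otherwise we could start at index $1$ and make jumps of length at most $n_0$, each raising the degree by more than its length, until the index exceeds $k-n_0$. This would give $\Delta>k-n_0$, contrary to $\Delta\le(1-\delta)k$.

Put $a=\lceil\ln^3\Delta\rceil$, $\lambda=d_i-a$ and $\varepsilon=1$. The vertices $i+1,\dots,i+n_0$ have offsets in $[a,a+n_0]$ and mass at least
$$\sum_{l=1}^{n_0}\frac1{a+l}\ge\frac12\ln\Delta=:H.$$
Condition (4) holds with $\iota=2$, so $M(\mathbf d)\ge H^2/8=\frac1{32}\ln^2\Delta$.

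Now choose $j$ and $\varepsilon$ such that $\phi:=\phi_\varepsilon(j)\ge\Phi(\mathbf d)/2$, and let $t_1\le\dots\le t_n$ be the corresponding list. By Step 1 we may assume $\phi\ge C'\ln^2\Delta$, for a large constant $C'$ depending on $\delta$.

*Step 2: the case $\phi\ge\Delta$.* Let $b=\lceil\sqrt\Delta\rceil$, and let $R$ be the largest number of vertices whose degrees lie among $b$ consecutive integers. Taking $s=|\{u:t_u<b\}|$ in (1) gives
$$\phi\le R+2\Delta\sum_{l\ge1}\frac R{(lb)^2}\le5R.\tag{5}$$
Hence $R\ge\Delta/5$. Choose $\lambda$ so that these $R$ vertices have offsets in $[b,2b]$. Among them select $\lfloor5R/\Delta\rfloor\ge2R/\Delta$ disjoint sets of $n_0$ vertices. These sets contain at most $\delta R/4\le\delta k/4$ vertices in total.

Each set has mass at least $n_0/(2b)\ge c_1\sqrt\Delta=:H$, and (4) holds with $\iota=1$. Each therefore contains a $\lambda$-core of dimension at least $c_1^2\Delta/8$. It follows that $M(\mathbf d)\ge c_1^2R/4\ge c_1^2\phi/20$.

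*Step 3: the case $\phi<\Delta$.* Let $b=\lceil\sqrt\phi\rceil$ and $s=|\{u:t_u<b\}|$. We claim that, for some integer $\lambda$ and some sign, there is a set of at most $\Delta$ vertices with offsets at least $b$ and mass at least $\sqrt\phi/8$.

If $s\ge\phi/2$, take the first $\lceil\phi/2\rceil$ vertices of the list and $\lambda=j-\varepsilon b$. Their offsets lie in $[b,2b]$, so their mass is at least $\phi/(4b)\ge\sqrt\phi/8$.

If $s<\phi/2$, cut $t_{s+1},\dots,t_n$ into consecutive blocks of $\Delta$ terms, the last possibly shorter. Let $H_l$ be the sum of the reciprocals in block $l$. Each pair counted in (1) lies in one block or in two adjacent blocks. Therefore
$$\frac\phi2\le\sum_lH_l^2+2\sum_lH_lH_{l+1}\le3\sum_lH_l^2.$$
If $H_1^2\ge\phi/12$, take the first block and $\lambda=j$.

Otherwise $\sum_{l\ge2}H_l^2\ge\phi/12$. Let $w$ be the least difference between the largest and smallest terms of a full block. All terms of block $l+1$ are at least $lw$. If $w>0$, this gives $\phi/12\le\sum_{l\ge1}\Delta^2/(lw)^2\le2\Delta^2/w^2$. In every case, then, $w\le5\Delta/\sqrt\phi$. Take a full block attaining $w$, and choose $\lambda$ so that its offsets lie in $[b,b+w]$. Since $b\le2\Delta/\sqrt\phi$, its mass is at least $\Delta/(b+w)\ge\sqrt\phi/7$. This proves the claim.

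From the set in the claim keep the $n_0$ vertices of smallest offset, or all of them if there are fewer. At least a fraction $n_0/\Delta\ge\delta/25$ of the mass remains, so the mass is at least $H:=c_1\sqrt\phi$. The offsets are at least $b\ge CH$ and differ by at most $\Delta$. For large $C'$, condition (4) holds with $\iota=1$. Thus $M(\mathbf d)\ge c_1^2\phi/8$.

Finally, $\Phi(\mathbf d)\ge\frac1{32}\ln^2\Delta$ by Step 1, and $\Phi(\mathbf d)\ge k/\Delta$ because some degree occurs that often. Hence $\ln k=\ln\Delta+\ln(k/\Delta)=O(\Phi(\mathbf d))$, and Lemma III.3 gives the assertion on $M_b$. ∎

**Example III.2.** Let $\Delta$ be even and large, with $\Delta\le k^{2/3}$. Consider a graphical sequence in which each integer in $(\Delta/2,\Delta]$ occurs $2k/\Delta$ times. It is $\frac1{24}$-interior by the criterion following (3). The number $R$ of Step 2 has order $k/\sqrt\Delta$ and exceeds $\Delta$. Inequality (5) holds for every $j$ and $\varepsilon$, and the construction in Step 2 uses only $R\ge\Delta/5$. Hence $M(\mathbf d)=\Theta(k/\sqrt\Delta)$. In contrast, Theorem III.9 gives $M(\mathbf d)=\Theta(k)$ for the $\Delta$-regular sequence.

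**Remark III.2.** Neither hypothesis of Theorem III.9 can simply be omitted. The degree sequence of a connected antiregular graph has a unique realization, with $\mu=1$ [6], while its $\Phi$ tends to infinity with $k$. The $2$-regular sequence is interior and has $\Phi\ge k$, but its only connected realization is a cycle, with $\mu=2$.

## IV. Conclusion

We have shown that the link between equal degrees and the number of controllers, known for threshold graphs, extends in a precise form to all connected graphs. For $2\le r=o(\sqrt k)$, the worst case under repetition number $r$ is asymptotic to $\frac12r^2\ln^2(k/r^2)$. For each interior sequence with large degrees, the worst case is within a constant factor of $\Phi(\mathbf d)$. On these sequences, no bound that uses only the degrees can improve on $\Phi$ by more than a constant factor.

Two questions are left open. One is the asymptotic value of $M(k,r)/k$ when $r/\sqrt k$ tends to a positive constant. The other is the order of $M(\mathbf d)$ for sequences that are not interior, such as nearly threshold or heavy-tailed sequences.

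## Appendix: Proof of Theorem III.6

We begin with three lemmas. A *sign matrix* is a matrix with entries in $\{0,1,-1\}$. The first lemma turns a sign matrix into a core and allows the offsets to be adjusted.

**Lemma A.1.** *Let $P$ be a set of disjoint vertex pairs $u=(u^+,u^-)$, partitioned into classes called bundles. Let $S$ be a symmetric sign matrix indexed by $P$, let $T=\operatorname{diag}(\tau_u)$ be an integer matrix, and let $\mathcal Y$ be a space of solutions of $Sy=Ty$. Suppose that, for each bundle:*

1. *$S_{uv}=0$ and $y_u=y_v$ for all $u,v$ in the bundle and all $y\in\mathcal Y$;*
2. *the numbers $\nu_{u^+}=\varepsilon(t_{u^+}-\tau_u)$, with $u$ in the bundle, form a graphical sequence, and so do the numbers $\nu_{u^-}=\varepsilon(t_{u^-}-\tau_u)$.*

*Then these pairs carry a $\lambda$-core of dimension $\dim\mathcal Y$.*

*Proof:* If $\varepsilon S_{uv}=1$, join $u^+v^+$ and $u^-v^-$. If $\varepsilon S_{uv}=-1$, join $u^+v^-$ and $u^-v^+$. Within each bundle, place a graph with degrees $\nu_{u^+}$ on the vertices $u^+$, and one with degrees $\nu_{u^-}$ on the vertices $u^-$. Call the resulting simple graph $F$.

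For $y\in\mathcal Y$ put $x_{u^\pm}=\pm y_u$. The sum of $x$ over the neighbors of $u^\pm$ is
$$\pm\big(\varepsilon(Sy)_u+\nu_{u^\pm}y_u\big)=\varepsilon t_{u^\pm}x_{u^\pm}=(d_{u^\pm}-\lambda)x_{u^\pm}.$$
Also $d_{u^\pm}-\deg_F(u^\pm)=\lambda+\varepsilon\tau_u-\sum_v|S_{uv}|$, which is the same for $u^+$ and $u^-$. ∎

The second lemma is a weighted form of the construction in [16], with a transversal design in place of a Steiner system.

**Lemma A.2.** *Let $\kappa$ be a positive integer and $q>\kappa$ a prime. Let $P_\alpha$ be $(\kappa+1)q$ disjoint index sets. Suppose each has a positive diagonal matrix $T_\alpha$ and a $P_\alpha\times q$ sign matrix $Z_\alpha$ with*
$$Z_\alpha^TT_\alpha^{-1}Z_\alpha=\kappa^{-1}I.\tag{6}$$
*Put $T=\bigoplus_\alpha T_\alpha$. Then there are a symmetric sign matrix $S$ with zero diagonal blocks and a $q^2$-dimensional space of solutions of $Sy=Ty$. The restriction of each of these solutions to $P_\alpha$ lies in the column space of $T_\alpha^{-1}Z_\alpha$.*

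*Proof:* Label the sets by the points of $\{0,\dots,\kappa\}\times\mathbb F_q$. For $m,c\in\mathbb F_q$, call $\{(i,mi+c):0\le i\le\kappa\}$ a line of slope $m$. There are $q^2$ lines. Each point lies on one line of each slope, and two distinct points lie on at most one common line.

Denote the columns of $Z_\alpha$ by $z_{\alpha,m}$, for $m\in\mathbb F_q$. Set $S_{\beta\alpha}=z_{\beta,m}z_{\alpha,m}^T$ if $\alpha\ne\beta$ lie on a line of slope $m$, and let all other blocks be zero.

For a line $\ell$ of slope $m$, let $y_\ell$ equal $T_\alpha^{-1}z_{\alpha,m}$ on $P_\alpha$ for $\alpha\in\ell$, and zero elsewhere. For $\alpha\in\ell$, equation (6) shows that $S_{\beta\alpha}T_\alpha^{-1}z_{\alpha,m}$ equals $\kappa^{-1}z_{\beta,m}$ if $\beta\in\ell\setminus\{\alpha\}$, and zero otherwise. Summing over $\alpha\in\ell$ gives $Sy_\ell=Ty_\ell$.

Finally, the inner product of $z_{\alpha,m}$ with $y_\ell|_{P_\alpha}$ is nonzero exactly when $\ell$ is the line of slope $m$ through $\alpha$. The vectors $y_\ell$ are therefore independent. ∎

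**Lemma A.3.** *For all positive integers $w$ and $n$ there is a sign matrix $Z$ with $n$ columns, at most $w+7n$ rows, and $Z^TZ=wI$.*

*Proof:* Every positive even integer is a sum of at most six primes [23]. So $w$ is a sum of at most seven terms $x$, each equal to $1$ or a prime. For each term there is a square sign matrix $Q$ of order at most $x+1$ with $Q^TQ=xI$. For $x\le2$ take a Hadamard matrix, and for an odd prime take Paley's conference matrix [24]. A direct sum of copies of $Q$ has order between $n$ and $n+x$. Keep $n$ of its columns, and stack the matrices obtained from the different terms. ∎

We now prove the theorem. Choose an integer $\kappa$ large in terms of $\gamma$, and then $C$ large in terms of $\kappa$ and $\gamma$. All constants implied by $O(\cdot)$ below are absolute. By the prime number theorem there is a prime $q>\kappa$ with
$$(1-\gamma/2)H/2\le q\le(1-\gamma/4)H/2.\tag{7}$$
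Since $q^2\ge(1-\gamma)H^2/4$, it suffices to find a core of dimension $q^2$. Let $h$ be the power of two with $q\le h<2q$, so that $H/4\le h\le H$. Recall that Hadamard matrices exist in all orders that are powers of two.

### A. The Case $\iota=1$

We form sets satisfying (6) directly from the vertices of $Y$. Cover the offsets by ranges $[h\sigma,2h\sigma)$, where $\sigma$ is a power of two. By (4), only $O(H/C)$ ranges occur, and each has $\sigma\ge C/2$.

Fix a range. Let $e$ be the largest power of two not exceeding $\min\{h,\sqrt\sigma\}$, and put
$$n=h/e,\qquad b=2\lceil\sigma/\kappa^2\rceil\le4\sigma/\kappa^2.$$
Cut the range into $O(\kappa^2h)$ intervals of length at most $b/8$. For each interval choose a multiple $\tau$ of $2\kappa e$ such that
$$b/2\le\varepsilon(t-\tau)\le3b/4-1\quad\text{for all $t$ in the interval.}\tag{8}$$
This is possible because the real numbers $\tau$ satisfying (8) fill an interval of length at least $b/8-1\ge2\kappa\sqrt\sigma$.

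*Pieces.* Fix an interval and put $w=\tau/(\kappa e)$, an even integer. Since $\tau\ge h\sigma/2$, we have $bn\le8w/\kappa$, and in particular $w\ge2b$. Write $w=bw_1+b'$ with $w_1\ge1$ and $b\le b'<2b$. Then $b'$ is even.

Take the matrix of Lemma A.3 for $w_1$ and $n$, and repeat each of its rows $b$ times. Append the rows of $I_n$, each repeated $b'$ times. The resulting matrix $Z_0$ has at most $w+9bn=(1+O(1/\kappa))w$ rows and satisfies
$$\tau^{-1}Z_0^TZ_0=(\kappa e)^{-1}I_n.\tag{9}$$

A *piece* is obtained by assigning a pair of unused vertices of $Y$ to each row of $Z_0$. All offsets in a piece are required to lie in the interval and to have the same parity. Set $\tau_u=\tau$ for these pairs, and let the copies of each original row form a bundle.

A bundle has even size $s\in\{b,b'\}$. By (8), its numbers $\nu$ lie in $[s/4,3s/4-1]$. They all have the same parity, so each of the two sums is even. Condition 2 of Lemma A.1 thus follows from Lemma III.4.

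The mass of a piece is at most
$$\frac{2(1+O(1/\kappa))w}{\tau-b}=\frac{2+O(1/\kappa)}{\kappa e}.$$
Form as many pieces as possible in each interval. The vertices left in an interval are too few to fill a piece of either parity, so their mass is $O(1/(\kappa e))$.

*Groups.* Collect the pieces of the range into groups of $e$, discarding fewer than $e$ pieces. Let $Q_1,\dots,Q_e$ be the rows of a Hadamard matrix of order $e$. For a group whose pieces have matrices $Z_0^{(1)},\dots,Z_0^{(e)}$, stack the matrices $Q_l\otimes Z_0^{(l)}$ to form a sign matrix $Z$ with $h$ columns. With $T=\operatorname{diag}(\tau_u)$, equation (9) gives
$$Z^TT^{-1}Z=\sum_{l=1}^eQ_l^TQ_l\otimes(\kappa e)^{-1}I_n=\kappa^{-1}I_h.$$
Keeping $q$ columns gives (6). The rows of $T^{-1}Z$ within a bundle are equal, and each group has mass at most $(2+O(1/\kappa))/\kappa$.

*Counting.* The mass not used by groups in one range is $O(\kappa h/e)=O(\kappa+\kappa h/\sqrt\sigma)$. Summed over all ranges, it is
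$$O\big(\kappa H/C+\kappa H/\sqrt C\big)=O(H/\kappa).$$
The number of groups is therefore at least $(1-O(1/\kappa))\kappa H/2$. By (7) and the choice of $\kappa$, this is at least $(\kappa+1)q$. Apply Lemma A.2 to that many groups. Each bundle lies within one group, and the resulting solutions are constant on bundles. Lemma A.1 now gives a core of dimension $q^2$.

### B. The Case $\iota=2$

Here the offsets may be too thinly spread to fill the short intervals used above. We instead construct a model matrix with one large eigenspace, and replace each of its indices by a bundle.

Put $\theta=\kappa h$, an even integer. Apply Lemma A.2 with $T_\alpha=\theta I_h$, and with $Z_\alpha$ consisting of $q$ columns of a Hadamard matrix of order $h$. This gives a symmetric sign matrix $S_0$ of order $(\kappa+1)qh$, with zero diagonal, for which $\theta$ is an eigenvalue of multiplicity at least $q^2$.

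*Bundles.* Put $n=20\theta$. By (4), the offsets are covered by $O(\kappa H^2/C)$ disjoint intervals $[x,(1+1/\kappa)x)$, each with $x\ge CH^2\ge\kappa\theta n$. For one such interval let
$$g=\Big\lceil\frac{(1+2/\kappa)x}{\theta n}\Big\rceil .$$
Then $g\ge\kappa$ and $(1+2/\kappa)x\le\theta ng\le(1+3/\kappa)x$. Give a vertex with offset $t$ in this interval the label $\lfloor t/(\theta g)\rfloor-10\varepsilon$. Since $n\ge20\kappa$, all labels lie in $[(1-4/\kappa)n,\,n]$.

Pair vertices that have the same label and the same parity of offset, and give each pair that common label. At most $2n$ vertices remain unpaired. To form a bundle, take unused pairs of one parity, two at a time, until their labels sum to at least $n^2g$. The number $s$ of pairs taken is even and satisfies
$$ng\le s\le(1+O(1/\kappa))ng.$$
The sum exceeds $n^2g$ by less than $2n\le s$. Lower that many labels by one each. The final labels $c_u$ satisfy
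$$0<c_u\le n,\qquad\sum_uc_u=n^2g.\tag{10}$$

Set $\tau_u=\theta gc_u$. For either vertex of the pair $u$, the number $t/(\theta g)-c_u$ lies in $[10\varepsilon,10\varepsilon+2)$. Hence
$$\nu=\varepsilon(t-\tau_u)\in[8\theta g,\,12\theta g]=[0.4\,ng,\,0.6\,ng]\subseteq[s/4,\,3s/4-1].$$
The numbers $\nu$ in a bundle have the same parity, because $\theta$ is even. As $s$ is even, Lemma III.4 gives condition 2 of Lemma A.1.

*Counting.* A bundle has mass at most $2s/x\le(2+O(1/\kappa))/\theta$. Form bundles for as long as possible. In each interval $O(ng)$ vertices are left, and their mass is $O(1/\theta)$. Since $\theta\ge\kappa H/4$, the total unused mass is $O(H/C)$. The number of bundles is thus at least $(1-O(1/\kappa))\theta H/2$, which is at least $(\kappa+1)qh$ by (7). Assign a distinct bundle to each index $\alpha$ of $S_0$, and write $g_\alpha$ for its value of $g$.

*Connections.* For $\alpha<\beta$, consider the matrix with entries $c_uc_v/n^2$, where $u$ lies in bundle $\alpha$ and $v$ in bundle $\beta$. By (10), its entries lie in $[0,1]$, its row sums are the integers $c_ug_\beta$, and its column sums are the integers $c_vg_\alpha$. The integrality theorem for network flows gives a $0$–$1$ matrix $E_{\alpha\beta}$ with the same row and column sums.

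Put $E_{\beta\alpha}=E_{\alpha\beta}^T$. Let $S$ have off-diagonal blocks $(S_0)_{\alpha\beta}E_{\alpha\beta}$ and zero diagonal blocks. If $S_0\xi=\theta\xi$, define $y_u=\xi_\alpha/g_\alpha$ for $u$ in bundle $\alpha$. Then
$$(Sy)_u=\sum_\beta(S_0)_{\alpha\beta}\,c_ug_\beta\,\frac{\xi_\beta}{g_\beta}=c_u\theta\xi_\alpha=\tau_uy_u.$$
These solutions are constant on bundles and form a space of dimension at least $q^2$. Lemma A.1 completes the proof. ∎
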